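# The Exact Size of Private Confidence Sets for a High-Dimensional Gaussian Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\varepsilon,\delta)$ differentially private confidence sets for the mean of a $d$-dimensional Gaussian with unknown covariance. For fixed $\varepsilon$, sample size $n$ proportional to $d^{3/2}$, and $\exp(-d^{o(1)})\le\delta\le 1/n$, we find the exact asymptotics of the minimax median width, measured by the $d$th root of the volume. It exceeds the width of Hotelling's ellipsoid by an explicit factor that does not depend on $\delta$. The result follows from a characterization of the possible error spectra of private covariance estimates. In the same regime, this gives the exact sample threshold for estimating a covariance within a fixed factor with probability $1/2$, and removes the factor $\sqrt{\log(1/\delta)}$ from the known upper bound. We make no claim of computational efficiency.

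## 1 Introduction

A confidence set for a vector reports both a location and a shape. Without privacy, the shape adds little to the cost: once the sample size is large compared with the dimension, Hotelling's ellipsoid is essentially as narrow as if the covariance were known.

For scalar statistics, Chadha, Duchi and Kuditipudi [6] argue that much the same holds under differential privacy. They estimate coverage probabilities privately and convert the estimates into sets of nearly minimal length. In high dimensions, the location remains cheap, since about $d$ samples suffice to estimate a Gaussian mean privately in Mahalanobis norm [3, 4, 9]. But a confidence set must also make its shape public. We ask what this costs.

We answer the question exactly in the critical regime $n\asymp d^{3/2}$. Among all valid private confidence sets, the minimax median width is asymptotically $e^{\Lambda(\tau)}$ times that of Hotelling's ellipsoid. Here $\tau=\lim n\,m(\varepsilon)/d^{3/2}$, and $m$ and $\Lambda$ are explicit functions. The factor grows exponentially in $1/\tau$, although the private point estimate loses nothing to first order.

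The absence of $\delta$ from this formula is the main difficulty. A covariance has many more than $n$ parameters, and the usual ways of releasing it produce a Gaussian privacy loss, whose tail costs a factor $\sqrt{\log(1/\delta)}$. We remove that tail with a mechanism built from jackknife pseudo-values and subsampling. The mechanism attaining the exact constant succeeds with probability above $1/2$. For success probability tending to one, our upper bound has $\varepsilon/2$ in place of $\varepsilon$.

### 1.1 Preliminaries

We observe $X_{1:n}$ i.i.d. from $P=N(\mu,\Sigma)$ on $\mathbb R^d$, where $\mu$ and $\Sigma\succ0$ are unknown and unrestricted.

**Definition 1.1.** A jointly measurable random set $\mathcal C(X)\subseteq\mathbb R^d$ is a *valid $(1-\alpha)$-level confidence set* if $\mathbb P(\mu\in\mathcal C)\ge1-\alpha$ for every such $P$.

**Definition 1.2.** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$ differentially private* if $\mathbb P(\mathcal M(x)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(x')\in O)+\delta$ for all events $O$ and all datasets $x,x'$ differing in one entry.

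The *excess* of a set is
$$\operatorname{exc}(\mathcal C)=\frac1d\log\frac{\operatorname{vol}\mathcal C}{\operatorname{vol}\{x:x^\top\Sigma^{-1}x\le d/n\}} .$$
Hotelling's ellipsoid has excess tending to zero when $d$ and $n/d$ tend to infinity.

The *error spectrum* of a matrix $A\succ0$ is $\nu_A=\frac1d\sum_i\delta_{\lambda_i}$, where $e^{\lambda_i}$ are the eigenvalues of $A^{-1}\Sigma$. Probability measures on $\mathbb R$ carry the weak topology and the bounded Lipschitz metric $d_{\rm BL}$. Set
$$\mathcal I(\nu)=\frac{2\pi^2}{3}\int\nu(x)^3\,dx,$$
with $\mathcal I(\nu)=\infty$ if $\nu$ has no density. This functional is convex and lower semicontinuous.

For $g\sim N(0,1)$, let $m=m(\varepsilon)$ be the unique solution of
$$m=(e^\varepsilon-1)\,\mathbb E(g-m)_+ .\tag{1}$$
Thus $m(1)\approx0.40$, and $m(\varepsilon)\sim\varepsilon/\sqrt{2\pi}$ as $\varepsilon\to0$. Throughout, $\varepsilon>0$ is fixed and
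$$d\to\infty,\qquad \frac{n\,m(\varepsilon)}{d^{3/2}}\to\tau\in(0,\infty),\qquad \exp(-d^{o(1)})\le\delta\le\frac1n .\tag{2}$$

### 1.2 Related work

Karwa and Vadhan [14] determine the length of private intervals for a univariate Gaussian mean up to logarithmic factors. Resampling methods extend private inference to general statistics [6, 7, 21, 24]. Gaucher et al. [10] show that an unknown covariance can make private mean estimation harder in Euclidean norm.

The closest results concern covariance estimation. Brown, Hopkins and Smith [4] obtain constant spectral error with a leading sample cost of order $d^{3/2}\sqrt{\log(1/\delta)}/\varepsilon$. For sufficiently small error, lower bounds with the same powers of $d$ and $\varepsilon$ appear in [13, 19, 22]. A factor $\sqrt{\log(1/\delta)}$ is necessary for releasing marginals of worst-case data [25]. To our knowledge, neither its necessity for Gaussian covariances nor the optimal size of the confidence sets studied here has been determined in the literature.

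We use several existing ideas.

- Ghazi et al. [11] show that subsampling converts one-sided privacy into ordinary privacy. Enforcing privacy by a minimum over datasets, or by examining subsets, appears in [2, 16].
- The constant $m(\varepsilon)$ arises from optimal local randomizers [1].
- Up to normalization, $\mathcal I$ is Voiculescu's free Fisher information. Lemma 1 adapts the Stieltjes transform argument in [17, Ch. 8].
- Triangular equivariance goes back to James and Stein [12]. Our upper bound uses the cavity method [26], and our lower bound builds on the score attack [5, 22].

## 2 Main Results

We begin with a way to perturb a covariance so that the error has a prescribed spectrum. Let $\iota(dA)=(\det A)^{-(d+1)/2}dA$ be the congruence-invariant measure on positive definite matrices, and let $\operatorname{chol}$ denote the lower triangular Cholesky factor. The function $v:\mathbb R\to\mathbb R$ below is chosen in Lemma 2.

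> **Algorithm 1: Triangular perturbation**
>
> **Input:** matrix $S\succ0$, function $v$
>
> 1. Draw $Y$ with $\iota$-density proportional to $\exp(-d\operatorname{tr}v(\log Y))$.
> 2. Set $T\leftarrow\operatorname{chol}(S)\operatorname{chol}(Y)^{-1}$.
> 3. **Return** $A=TT^\top$.

The matrices $A^{-1}S$ and $Y$ have the same eigenvalues. Write $\mathcal L_A(S)$ for the logarithm of the $\iota$-density of the output at $A$.

### 2.1 Upper and lower bounds for estimating the shape

Running Algorithm 1 on the sample covariance does not control the influence of each observation. To correct this, consider centered data $(x_i)_{i\in J}$ with $S_J=|J|^{-1}\sum_{i\in J}x_ix_i^\top$, and form the pseudo-values
$$w_i=\mathcal L_A(S_J)+\langle\nabla\mathcal L_A(S_J),\,x_ix_i^\top-S_J\rangle .$$
Their mean is $\mathcal L_A(S_J)$. We replace this mean by a soft minimum. Let $a(x)=(1+e^{-\beta x})^{-1}$ and $f=\log a$. For a scale $L<\beta|J|$, define a probability density with respect to $\iota(dA)\,dt$ by
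$$q_J(A,t)=\frac{e^{U_J(A,t)}}{Z_J},\qquad U_J(A,t)=t+\sum_{i\in J}f\Big(\frac{w_i-t}{L}\Big).\tag{3}$$
If $S_J$ is singular, let $q_J$ be any fixed density.

> **Algorithm 2: Private shape**
>
> **Input:** centered data $x_{1:n}$, integers $K<k<n$, constants $p\in(0,1)$ and $\omega>0$
>
> 1. Draw $j\in\{k-K,\dots,k\}$ with probability proportional to $e^{\omega j}$.
> 2. Draw a uniformly random $J\subset[n]$ of size $j$.
> 3. Set $\tilde q_J\leftarrow\min\{p^{-|J\setminus J'|}q_{J'}:J'\subseteq J,\ |J'|\ge k-K\}$.
> 4. With probability $\frac{e^\varepsilon}{1+e^\varepsilon}\int\tilde q_J$, draw $(A,t)$ with density proportional to $\tilde q_J$ and **return** $A$. Otherwise **return** $\bot$.

Step 3 ensures privacy on every dataset. We will show that it changes almost nothing on Gaussian data. After a private centering step, this gives the following guarantee.

**Theorem 1.** *Assume (2). Let $\nu$ be supported in $[b_-,b_+]$ with $\mathcal I(\nu)<\tau^2$, and let $\eta>0$. There are $(\varepsilon,\delta)$ differentially private mechanisms such that, uniformly in $\mu$ and $\Sigma$:*

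1. *the output is $\bot$ with probability $1/(1+e^\varepsilon)+o(1)$;*
2. *with probability $1-o(1)$, the output is either $\bot$ or a matrix $A$ with $d_{\rm BL}(\nu_A,\nu)\le\eta$ and $\operatorname{supp}\nu_A\subseteq[b_--\eta,b_++\eta]$.*

*A $(2\varepsilon,\delta)$ differentially private variant has the second property and outputs $\bot$ with probability $o(1)$.*

Spectra beyond this threshold cannot be reached with any constant probability.

**Theorem 2.** *Assume (2), and let $\mathcal K$ be a compact set of probability measures on which $\mathcal I>\tau^2$. There is $b<\infty$ such that every sequence of $(\varepsilon,\delta)$ differentially private estimates $A$ satisfies*
$$\inf_{\mu,\ \|\log\Sigma\|_{\rm op}\le b}\mathbb P(\nu_A\in\mathcal K)\to0 .$$

Among measures on $[-r,r]$, the uniform law minimizes $\mathcal I$, with value $\pi^2/(6r^2)$. The two theorems therefore give an exact threshold.

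**Corollary 1.** *Assume (2) and fix $r>0$. For large $d$, a private estimate satisfying $e^{-r}\Sigma\preceq A\preceq e^r\Sigma$ with probability at least $1/2$ for every Gaussian exists if $\tau>\pi/(\sqrt6\,r)$, and does not exist if $\tau<\pi/(\sqrt6\,r)$. That is, the threshold is*
$$n\sim\frac{\pi\,d^{3/2}}{\sqrt6\;r\,m(\varepsilon)} .$$

### 2.2 From shapes to confidence sets

Define
$$\Lambda(\tau)=\min\Big\{\frac12\int(e^x-1-x)\,d\nu(x):\ \mathcal I(\nu)\le\tau^2\Big\}.$$
This function is convex in $\tau^2$, hence continuous. Minimizing the Lagrangian pointwise shows that the optimal density is proportional to $(c+1+x-e^x)_+^{1/2}$ for some $c>0$. With $z_s=\int(c+1+x-e^x)_+^s\,dx$, we get the parametrization
$$\tau^2=\frac{2\pi^2z_{3/2}}{3z_{1/2}^3},\qquad\Lambda(\tau)=\frac12\Big(c-\frac{z_{3/2}}{z_{1/2}}\Big).$$
In particular, $\Lambda(\tau)\sim1/(8\tau^2)$ as $\tau\to\infty$, and $\Lambda(\tau)\sim3\pi/(5\sqrt{10}\,\tau)$ as $\tau\to0$.

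**Theorem 3.** *Assume (2) and fix $\alpha\in(0,1/2)$.*

1. *If $\ell>\Lambda(\tau)$, then for large $d$ there is a valid $(1-\alpha)$-level $(\varepsilon,\delta)$ differentially private confidence set that, under every $P$, is an ellipsoid of excess at most $\ell$ with probability above $1/2$. If $\ell>\Lambda\big(\tau\,m(\varepsilon/2)/m(\varepsilon)\big)$, this probability can be made to tend to one.*
2. *If $\ell<\Lambda(\tau)$, there is $b<\infty$ such that every sequence of $(\varepsilon,\delta)$ differentially private sets satisfies*
$$\inf_{\mu,\ \|\log\Sigma\|_{\rm op}\le b}\mathbb P\big(\mu\in\mathcal C,\ \operatorname{exc}(\mathcal C)\le\ell\big)\to0 .$$

*Consequently, the minimax median excess of valid private confidence sets converges to $\Lambda(\tau)$.*

The lower bound allows arbitrary measurable sets, so ellipsoids are asymptotically optimal.

## 3 Proofs

Constants $C,c>0$ may depend on all fixed parameters, but not on $d$. A quantity is *negligible* if it is eventually at most $\exp(-d^c)$ for some $c>0$. An event is *overwhelming* if its complement has negligible probability.

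For a standard Gaussian vector $g$ and $s\ge2$, we use the standard moment bounds
$$\|g^\top Qg-\operatorname{tr}Q\|_{L^s}\le Cs\|Q\|_F,\qquad\|\Phi(g)-\mathbb E\Phi(g)\|_{L^s}\le C\sqrt s\,\big\||\nabla\Phi(g)|\big\|_{L^s}.\tag{4}$$
For real symmetric $Q$, the Wasserstein form of the Berry–Esseen theorem gives
$$\mathsf W_1\big(g^\top Qg-\operatorname{tr}Q,\ N(0,2\|Q\|_F^2)\big)\le C\|Q\|_{\rm op}.\tag{5}$$
Matrix Jacobians, the Bartlett decomposition and the invariant Laplacian can be found in [18, 27].

### 3.1 Spectra and potentials

Let $\kappa(x)=\frac12\coth(x/2)$. For smooth $\phi$ with $\phi,\phi',\phi''$ bounded, define the weakly continuous functional
$$\mathcal J_\phi(\nu)=\iint\kappa(x-y)\big(\phi(x)-\phi(y)\big)\,d\nu(x)\,d\nu(y)-\int\phi^2\,d\nu .$$

**Lemma 1.** *Every probability measure satisfies $\sup_\phi\mathcal J_\phi(\nu)\ge\frac1{12}+\frac12\mathcal I(\nu)$. If $\nu$ has a smooth compactly supported density, then $\int(\kappa*\nu)^2d\nu=\frac1{12}+\frac12\mathcal I(\nu)$, where the convolution is a principal value.*

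*Proof.* Put $G(z)=\int\kappa(z-y)\,d\nu(y)$. For $0<\eta<\pi$,
$$-\operatorname{Im}\kappa(x+i\eta)=\frac{\sin\eta}{2(\cosh x-\cos\eta)}=(\pi-\eta)P_\eta(x),$$
where the probability densities $P_\eta$ form an approximate identity. Let $\nu_\eta=P_\eta*\nu$.

The function $G$ is real on $\operatorname{Im}z=\pi$ and tends to $\pm\frac12$ as $\operatorname{Re}z\to\pm\infty$. Cauchy's theorem on the strip $\eta\le\operatorname{Im}z\le\pi$ gives $\int\operatorname{Im}G(x+i\eta)^3dx=-(\pi-\eta)/4$. Equivalently,
$$\int\big(\operatorname{Re}G(x+i\eta)\big)^2\nu_\eta(x)\,dx=\frac1{12}+\frac{(\pi-\eta)^2}3\int\nu_\eta^3 .\tag{6}$$
Letting $\eta\to0$ proves the second claim.

For the first, suppose the supremum is $s<\infty$. By scaling $\phi$ and applying the Riesz theorem, the double integral in $\mathcal J_\phi$ equals $2\int\xi\phi\,d\nu$ for some $\xi$ with $\int\xi^2d\nu\le s$. Apply this to the real and imaginary parts of $\kappa(z-\cdot)$. The identity
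$$\kappa(x-y)\big(\kappa(z-x)-\kappa(z-y)\big)=\kappa(z-x)\kappa(z-y)-\tfrac14$$
gives $G(z)^2-\frac14=2\int\xi(x)\kappa(z-x)\,d\nu(x)$. Taking imaginary parts yields $(\operatorname{Re}G)\,\nu_\eta=P_\eta*(\xi\nu)$. By Cauchy–Schwarz, the left side of (6) is at most $s$. Let $\eta\to0$ and use lower semicontinuity. ∎

Call $v$ a *potential* if $v'$ is a polynomial in $e^x/(1+e^x)$ with $v'(\infty)>1$ and $v'(-\infty)<-1$. The log-eigenvalues of $Y$ in Algorithm 1 have density proportional to
$$\exp\Big(-d\sum_iv(\lambda_i)\Big)\prod_{i<l}\sinh\frac{|\lambda_i-\lambda_l|}2 .\tag{7}$$
The associated energy is
$$\mathcal E_v(\nu)=\int v\,d\nu-\frac12\iint\log\sinh\frac{|x-y|}2\,d\nu(x)\,d\nu(y).$$
In the variable $e^x$ this is a weighted logarithmic energy. It therefore has a unique minimizer $\nu_v$, characterized by the Euler–Lagrange conditions [23, Ch. I]. By the large deviation principle for such gases [8, Thm. 1.1], the empirical measure under (7) lies outside any fixed neighborhood of $\nu_v$ with probability at most $e^{-cd^2}$. Put
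$$\mathcal I_v=2\int(v')^2d\nu_v-\tfrac16 .$$

**Lemma 2.** *Let $\nu$ have a smooth density supported in $[b_-,b_+]$, and let $\eta>0$. There is a potential $v$ with the following properties.*

1. *We have $d_{\rm BL}(\nu_v,\nu)\le\eta$ and $|\mathcal I_v-\mathcal I(\nu)|\le\eta$. Also $|v''|\le\eta$ outside $[b_--\eta,b_++\eta]$.*
2. *Multiply (7) by any $e^\Psi$ such that $|\partial_i\Psi|\le d$ whenever $\lambda_i\notin[b_--\eta,b_++\eta]$, and normalize. Then all $\lambda_i$ lie in $[b_--3\eta,b_++3\eta]$ with probability $1-O(de^{-d})$.*

*Proof.* Fix a large constant $H$. Choose a smooth $\bar v$ whose derivative equals $\kappa*\nu$ on $[b_-,b_+]$, is at least $\kappa*\nu$ to the right, is at most $\kappa*\nu$ to the left, and equals $\pm H$ outside $[b_--\eta,b_++\eta]$. The Euler–Lagrange conditions show that $\nu$ uniquely minimizes $\mathcal E_{\bar v}$.

Approximate $\bar v'$ in $C^1[0,1]$, as a function of $e^x/(1+e^x)$, by polynomials. This gives potentials with $|v(x)-\bar v(x)|\le o(1)|x|$. The energy $\mathcal E_{\bar v}$ is lower semicontinuous and bounded below by $c\int|x|-C$, so $\nu_v\to\nu$. Lemma 1 then gives $\mathcal I_v\to\mathcal I(\nu)$. This proves the first claim.

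For the second, let $\varrho$ be the conditional density of $\lambda_1$ given the other coordinates. Take $x\ge b_++3\eta$, and let $x'$ be uniform on $[b_++\eta,b_++2\eta]$. For every $\lambda$,
$$\log\sinh\frac{|x-\lambda|}2\le\frac{|x-\lambda|}2,\qquad\mathbb E\log\sinh\frac{|x'-\lambda|}2\ge\mathbb E\frac{|x'-\lambda|}2-C_\eta ,$$
where $C_\eta$ depends only on $\eta$. Since $v'\ge H-1$ beyond $b_++\eta$,
$$\log\varrho(x)\le\mathbb E\log\varrho(x')+C_\eta d-(H-3)d\,(x-b_+-2\eta).$$
Jensen's inequality gives $\mathbb E\log\varrho(x')\le\log(1/\eta)$. Taking $H\ge3+(C_\eta+1)/\eta$ and integrating bounds the right tail by $O(e^{-d})$. The left tail is handled in the same way. A union bound finishes the proof. ∎

### 3.2 Privacy of Algorithm 2

**Proposition 1.** *If $e^\omega k/((n-k)p)\le e^\varepsilon-1$, then Algorithm 2 is $(\varepsilon,2\delta_0)$ differentially private, where $\delta_0=e^{-\omega K}$.*

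*Proof.* Let $\Pr(J)$ be the probability of drawing $J$. Define the sub-probability measure $g_x=\sum_J\Pr(J)\tilde q_J$, and let $|g_x|$ be its mass. Suppose $x,x'$ differ at index $i$.

If $i\notin J$ and $k-K\le|J|<k$, then $\tilde q_{J\cup i}\le\tilde q_J/p$ and $\Pr(J\cup i)\le\frac{e^\omega k}{n-k}\Pr(J)$. Thus the terms containing $i$ sum to at most $e^\varepsilon-1$ times the terms omitting $i$, apart from terms of size $k-K$. Those have total mass at most $\delta_0$. The terms omitting $i$ also occur in $g_{x'}$, so
$$g_x(O)\le e^\varepsilon g_{x'}(O)+\delta_0\quad\text{for every event }O.\tag{8}$$

Put $u=e^\varepsilon/(1+e^\varepsilon)$. Away from $\bot$, the output has law $ug_x$. By (8) with $x$ and $x'$ exchanged, and since $|g_{x'}|\le1$,
$$1-u|g_x|\le1-ue^{-\varepsilon}|g_{x'}|+\delta_0\le e^\varepsilon(1-u|g_{x'}|)+\delta_0 .$$
This handles $\bot$. ∎

The variant in Theorem 1 samples from $g_x/(|g_x|+1/d)$ and outputs $\bot$ with the remaining probability. If $d\delta_0\le e^\varepsilon-1$, then (8) shows that the denominators for neighboring datasets are within a factor $e^\varepsilon$. The variant is therefore $(2\varepsilon,d\delta_0)$ differentially private.

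### 3.3 The density of Algorithm 1

Fix a potential $v$. Let $W=\nabla\mathcal L_A(I)$, and let $\mathbf H$ be the Hessian of $\mathcal L_A$ at $I$, acting on symmetric matrices.

**Lemma 3.** *For $S\succ0$ with $T=\operatorname{chol}(S)$, put $\chi(S)=\prod_iT_{ii}^{\,d+1-2i}$.*

1. *We have*
$$\mathcal L_A(S)=-d\operatorname{tr}v(\log A^{-1}S)+\log\chi(S)-\log\chi(A)+\text{const}.$$
*This is invariant under simultaneous lower triangular congruence of $A$ and $S$. Moreover, $W=D-d\,v'(\log A^{-1})$, where $D=\operatorname{diag}\big(\frac{d+1-2i}2\big)$.*
2. *For each $A$ there is a complex measure $\sigma$, of total variation at most $Cd$, on complex symmetric matrices $R$ with $\|R\|_{\rm op}\le1$, such that*
$$\mathcal L_A(I+\Delta)-\mathcal L_A(I)=\int\log\det(I+R\Delta)\,\sigma(dR)\qquad(\|\Delta\|_{\rm op}\le\tfrac12).\tag{9}$$
*In particular, $\|W\|_{\rm op}\le Cd$ and $\|\mathbf HB\|_F\le Cd\|B\|_F$.*
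3. *If $A$ is the output of Algorithm 1 on $I$, then $\mathbb Ee^{\langle W,B\rangle}\le\exp(Cd\|B\|_F^2)$ for every symmetric $B$.*

*Proof.* In Cholesky coordinates, $\iota$ is proportional to the left Haar measure $\prod_iT_{ii}^{-i}\,dT$ of the triangular group. Inversion maps this to the right Haar measure $\prod_iT_{ii}^{-(d+1-i)}\,dT$. The ratio of the two gives the first claim.

For the second, $v(\log y)$ is a linear combination of $\log y$, $\log(1+y)$ and powers of $(1+y)^{-1}$. By Cauchy's formula it is, up to a constant, an integral of $\log(y+\zeta)$ against a fixed complex measure on $\{0\}\cup\{|\zeta-1|=\frac12\}$. This produces the matrices $R=(I+\zeta A)^{-1}$. Also,
$$\log\chi(S)=\sum_{i\le d}\log\det S_{1:i,1:i}-\tfrac{d+1}2\log\det S,$$
which produces coordinate projections $R$.

For the third, write $B=B_0+B_0^\top$ with $B_0$ lower triangular. The flow $A\mapsto e^{-tB_0}Ae^{-tB_0^\top}$ preserves $\iota$. Along it, the log-density is $\mathcal L_A(e^{tB_0}e^{tB_0^\top})$. Its first derivative at zero is $\xi=\langle W,B\rangle$, and its second derivative $\xi'$ satisfies $|\xi'|\le Cd\|B\|_F^2$ by the second claim. Invariance of $\iota$ gives $\mathbb E[(\xi+s\xi')e^{s\xi}]=0$. Hence $\frac{d}{ds}\log\mathbb Ee^{s\xi}\le Csd\|B\|_F^2$ for $s\ge0$. Integrate from $0$ to $1$. ∎

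### 3.4 Adding one observation

For scalar $g\sim N(0,1)$, define
$$p_\beta(\theta)=\mathbb E\,a(g-\theta),\qquad m_\beta(\theta)=\frac{\mathbb E\,a'(g-\theta)}{p_\beta(\theta)} .$$
The function $p_\beta$ is decreasing and log-concave, so $m_\beta=-(\log p_\beta)'$ is nondecreasing. Also $m_\beta<\beta$.

**Proposition 2.** *Let $x_i$ be i.i.d. $N(0,\Sigma)$. Let $v$ be a potential with $\mathcal I_v>0$, and take $L=\mathcal I_v^{1/2}d^{3/2}$. Suppose that*
$$0<\lim L/k<m_\beta(m),\qquad p<p_\beta(m),\qquad K=d^{o(1)}.$$
*Then $\mathbb E\int(q_{[j+1]}-q_{[j]}/p)_+$ is negligible, uniformly over $|j-k|\le K$ and $\Sigma$.*

*Proof.* By equivariance, take $\Sigma=I$. Write $q_j,U_j,Z_j$ for the quantities in (3) with $J=[j]$. The estimates below hold uniformly for $|j-k|\le K+1$. Note that $j\asymp L\asymp d^{3/2}$.

**Step 1: the sample.** Let $T=\operatorname{chol}(S_{[j]})$, and put
$$u_i=T^{-1}x_i,\qquad B_i=u_iu_i^\top-I,\qquad\Omega=T^{-1}T^{-\top}.$$
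With overwhelming probability,
$$\|\Omega-I\|_{\rm op}\le Cd^{-1/4},\qquad\max_i|u_i|^2\le2d,\qquad\sum_i|\langle B,B_i\rangle|\le Cd^{7/4}\|B\|_F\ \text{ for all }B.\tag{10}$$
The first two bounds are standard. For the third, let $\Phi=\sup_{\|B\|_F\le1}\sum_i|\langle B,x_ix_i^\top-I\rangle|$. Symmetrization and contraction give $\mathbb E\Phi\le C(j+d\sqrt j)$. The gradient of $\Phi$ is at most twice the operator norm of the data matrix, so (4) gives $\Phi\le Cd^{7/4}$ overwhelmingly. Recentering at $S_{[j]}$ and whitening change only the constant. Call a sample satisfying (10) *typical*.

For each fixed $Q$, we also have, overwhelmingly,
$$|\langle Q,\Omega-I\rangle|\le C\|Q\|_F .\tag{11}$$
Indeed, by the Bartlett decomposition, $\Xi=T-I$ has independent entries with sub-Gaussian fluctuations of order $j^{-1/2}$. It satisfies $\|\mathbb E\Xi\|_F\le C$ and, overwhelmingly, $\|\Xi\|_{\rm op}\le Cd^{-1/4}$. Hence $\|\Omega-I+\Xi+\Xi^\top\|_F\le C$, and a sub-Gaussian tail bound for $\langle Q,\Xi+\Xi^\top\rangle$ gives (11).

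From now on, we use the coordinates in which $S_{[j]}=I$. The $u_i$ are independent of $T$, and the law of the whitened output $(A,t)\sim q_j$ depends only on the $u_i$. Thus (11) also holds when $Q$ is a function of $(u_{1:j},A,t)$.

**Step 2: the output.** Fix a typical sample and write $\mathcal L=\mathcal L_A(I)$, so that $w_i=\mathcal L+\langle W,B_i\rangle$. Concavity of $f$ gives
$$U_j\le t-\frac{j\beta}L(t-\mathcal L)_+ ,$$
where $j\beta/L\ge1+c$. Hence $\int e^{U_j}dt\le Ce^{\mathcal L}$.

On the other hand, $f(x)\ge-\beta|x|-\log2$. Under Algorithm 1, Lemma 3 gives $\mathbb E|\langle W,B_i\rangle|\le CL$. Restricting to $0\le t-\mathcal L\le1$ and applying Jensen's inequality gives $Z_j\ge e^{-Ck}$.

Consequently, the law of $A$ under $q_j$ is at most $e^{Ck}$ times its law under Algorithm 1, and $|t-\mathcal L|\le CL$ overwhelmingly. Since $k=o(d^2)$, the empirical law of the log-eigenvalues of $A^{-1}$ is overwhelmingly within $o(1)$ of $\nu_v$. Lemma 3 also gives, for each fixed $B$,
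$$|\langle W,B\rangle|\le C\sqrt{dk}\,\|B\|_F\tag{12}$$
both overwhelmingly and in expectation under $q_j$.

Define
$$\rho_i=\frac{w_i-t}L,\qquad M=\frac1L\sum_if'(\rho_i)B_i .$$
Since $0<f'<\beta$, the identity $\sum_iu_iu_i^\top=jI$ and (10) give, for every $(A,t)$,
$$\|M\|_{\rm op}\le\beta j/L,\qquad\|M\|_F\le Cd^{1/4}.\tag{13}$$

Call the output *regular* if the sample is typical and the following hold:

- **(a)** $|t-\mathcal L|\le CL$ and $\|W\|_F^2=(1+o(1))L^2/2$;
- **(b)** $k^{-2}\int(\operatorname{tr}R)^2\,\sigma(dR)=h+o(1)$, for a deterministic constant $h$;
- **(c)** $L^{-1}\sum_if'(\rho_i)=1+o(1)$;
- **(d)** (11) holds for $Q=W$, for $Q=\mathbf HM$, and for every $Q=\mathbf HB_i$.

With suitable deterministic $o(1)$ terms, regularity is overwhelming. For (a), use (12), $\|D\|_F^2\sim d^3/12$, and
$$\|W\|_F^2=d^2\operatorname{tr}v'(\log A^{-1})^2-\|D\|_F^2+2\langle W,D\rangle .$$
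For (b), each $d^{-1}\operatorname{tr}R$ in Lemma 3 is either deterministic or the integral of a bounded continuous function against the spectrum. For (c), note that $\partial_tU_j=1-L^{-1}\sum_if'(\rho_i)$ and $|\partial_t^2U_j|\le C/k$. The integration by parts used in Lemma 3 shows that $\partial_tU_j$ is sub-Gaussian with variance $O(1/k)$. Property (d) follows from Step 1.

**Step 3: the new observation.** Put $y=T^{-1}x_{j+1}$ and $\Delta=(yy^\top-I)/(j+1)$. The new sample covariance is $I+\Delta$. Given the old sample and output, $y\sim N(0,\Omega)$. We work on the overwhelming event $|y|^2\le2d$, where $\|\Delta\|_F\le Cd^{-1/2}$. Set
$$\Gamma=\nabla\mathcal L_A(I+\Delta)-W,\qquad c_0=\mathcal L_A(I+\Delta)-\mathcal L-\langle W+\Gamma,\Delta\rangle .$$
The pseudo-value evaluated at a matrix $V$, in place of $x_ix_i^\top$, changes by exactly
$$c_0+\langle\Gamma,V-I\rangle.\tag{14}$$
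Differentiating (9) gives $\Gamma=\mathbf H\Delta+\Gamma'$, where
$$\langle\Gamma',B\rangle=\int\operatorname{tr}\big((I+R\Delta)^{-1}(R\Delta)^2RB\big)\,\sigma(dR),\qquad|\langle\Gamma',B\rangle|\le C\|B\|_{\rm op}.\tag{15}$$
It also gives $c_0=-\frac12\langle\mathbf H\Delta,\Delta\rangle+O(d^{-1/2})$.

Fix a regular output. The following three estimates hold overwhelmingly in $y$, by (4) and, for the integrals, Minkowski's inequality.

First, (d) gives
$$|\langle\mathbf H\Delta,B\rangle|\le d^{-0.49}\|B\|_F\quad\text{for }B\in\{M,B_1,\dots,B_j\}.$$

Second, replacing $\Delta$ by $yy^\top/(j+1)$ changes it by $O(1/d)$ in Frobenius norm. Also, $\|y^\top RMRy\|_{L^s}\le Cd^{3/4}$ for $s\le\sqrt d$, by (13). Therefore
$$\langle\Gamma',M\rangle=\frac1{(j+1)^2}\int(y^\top Ry)(y^\top RMRy)\,\sigma(dR)+O(d^{-1/2})=O(d^{-1/4}).$$

Third, $\|y^\top Ry-\operatorname{tr}R\|_{L^s}\le Cd^{3/4}$ for $s\le\sqrt d$. By (b),
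$$\langle\mathbf H\Delta,\Delta\rangle=-\frac1{(j+1)^2}\int(y^\top Ry)^2\,\sigma(dR)+O(d^{-1/2})=-h+o(1).$$

The old pseudo-values change by $e_i=c_0+\langle\Gamma,B_i\rangle$. By (c) and these estimates,
$$\frac1L\sum_if'(\rho_i)e_i=(1+o(1))c_0+\langle\Gamma,M\rangle=\frac h2+o(1).$$
By (10) and (15),
$$\sum_ie_i^2\le C\big(j+j\,d^{1.02}+d\cdot d^{7/4}\big)=o(L^2).$$
Since $f''$ is bounded, the old observations contribute $h/2+o(1)$ to $U_{j+1}-U_j$.

To describe the new observation, define
$$G=\frac{\langle W,yy^\top-\Omega\rangle}L,\qquad\theta=\frac{t-\mathcal L-\langle W,\Omega-I\rangle+kh}L .$$
On regular outputs, $|\theta|\le C$, and $G$ is within $o(1)$ of $N(0,1)$ in $\mathsf W_1$, by (5) and (a). Applying (14) at $V=yy^\top$ shows that the new observation has residual $\rho'_{j+1}=G-\theta+o(1)$. Hence
$$e^{U_{j+1}-U_j}=(1+o(1))\,e^{h/2}\,a(G-\theta).\tag{16}$$

Let $\theta'$ be the analogue of $\theta$ for the enlarged sample. The quantity $\mathcal L+\langle W,\Omega-I\rangle$ is the pseudo-value at the true covariance. Thus (14) and $\|\Gamma\|_F\le C\sqrt d$ give
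$$|\theta'-\theta|\le\xi:=Cd^{-3/4}.\tag{17}$$

**Step 4: normalization.** Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $x_{1:j+1}$ and an output drawn from $q_j$ or $q_{j+1}$, respectively. We first control outputs on which (16) fails. For a typical sample, $|y|^2\le2d$, and any output, concavity of $f$, the inequality $f\le0$, (13) and (15) give
$$U_{j+1}-U_j\le C+\frac{\langle\mathbf HM,yy^\top-I\rangle}{j+1}.$$
Here $\|\mathbf HM\|_F/j\le Cd^{-1/4}$ and $\|\Omega-I\|_F\le Cd^{1/4}$. So $e^{U_{j+1}-U_j}$, restricted to these events, has bounded second moment in $y$. By Cauchy–Schwarz and Markov's inequality, the exceptional outputs overwhelmingly make a negligible contribution to $Z_{j+1}/Z_j=\int e^{U_{j+1}-U_j}q_j$.

It remains to study
$$r(y)=\int_{\rm regular}a(G-\theta)\,q_j,\qquad\bar r=\mathbb E_y\,r(y)=\int_{\rm regular}p_\beta(\theta)\,q_j+o(1).$$
Overwhelmingly, $\bar r\ge c$. Let $W,\widetilde W$ correspond to two independent outputs. Differentiation gives
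$$|\nabla r(y)|^2\le CL^{-2}\,\mathbb E_{q_j\otimes q_j}|y^\top W\widetilde Wy| .$$
By (4) and (10),
$$\|y^\top W\widetilde Wy\|_{L^s}\le|\langle W,\widetilde W\rangle|+Cd^{11/4}+Csd^{5/2}.$$
By (12), the first term has mean at most $Cd^{11/4}$. The second inequality in (4), with $s=d^{1/8}$, now gives $\|r-\bar r\|_{L^s}\le Cd^{-1/16}$.

We conclude that, on an event overwhelming under both $\mathbb P$ and $\mathbb P'$, the conclusions of Step 3 hold and
$$\frac{q_{j+1}}{q_j}=(1+o(1))\,\frac{a(G-\theta)}{\bar r}.\tag{18}$$

**Step 5: locating the threshold.** Let $F(s)=\mathbb P'(\theta'>s)$. Let $E_s$ be the event that the output is regular, $\bar r\ge c$, and $\theta>s+\xi$. For $s\ge m$, up to negligible additive errors,
$$\begin{aligned}
(L/k+o(1))F(s)&\ge\mathbb E'\big[f'(\rho'_{j+1});\ \theta'>s\big]\\
&\ge(1-o(1))\,\mathbb E\big[(a'(G-\theta)-o(1))/\bar r;\ E_s\big]\\
&\ge(m_\beta(m)-o(1))\,\mathbb E\big[a(G-\theta)/\bar r;\ E_s\big]\\
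&\ge(m_\beta(m)-o(1))\,F(s+2\xi).
\end{aligned}$$
The first line uses exchangeability and (c) for the enlarged sample. The second and fourth use (17) and (18). The third integrates over $y$, using $|\theta|\le C$ and the monotonicity of $m_\beta$.

Since $\lim L/k<m_\beta(m)$, we get $F(s+2\xi)\le(1-c)F(s)$ up to a negligible error. Iterating $\lceil\sqrt d\,\rceil$ times shows that $\theta'\le m+o(1)$ overwhelmingly.

Applying this conclusion at sample size $j$ gives $\bar r\ge p_\beta(m)-o(1)$ overwhelmingly. Since $a\le1$, (18) implies $q_{j+1}\le q_j/p$ outside a $\mathbb P'$-negligible event. ∎

### 3.5 Proof of Theorem 1

Mollification does not increase $\mathcal I$, so we may assume $\nu$ is smooth. We may also decrease $\eta$ freely.

**Parameters.** Let $\varphi$ be the standard normal density, and put
$$p_0=\mathbb P(g>m),\qquad\gamma_0=\frac{(e^\varepsilon-1)p_0}{1+(e^\varepsilon-1)p_0}.$$
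Equation (1) says that $\gamma_0\varphi(m)/p_0=m$. As $\beta\to\infty$, we have $p_\beta(m)\to p_0$ and $m_\beta(m)\to\varphi(m)/p_0$. Since $\mathcal I(\nu)<\tau^2$, we can choose $\gamma<\gamma_0$, then $\beta$, $p<p_\beta(m)$ and $\omega>0$, such that
$$\frac{e^\omega\gamma}{(1-\gamma)p}<e^\varepsilon-1,\qquad\frac{m\sqrt{\mathcal I(\nu)}}{\gamma\tau}<m_\beta(m).$$
Take $v$ from Lemma 2 with $\eta$ small, and set
$$L=\mathcal I_v^{1/2}d^{3/2},\qquad k=\lfloor\gamma n\rfloor,\qquad K=\lceil\omega^{-1}\log(d/\delta)\rceil .$$
Propositions 1 and 2 both apply.

**Centered data.** Suppose first that $\mu=0$. Bound $q_J-\tilde q_J$ by the sum of $(q_J-p^{-|J\setminus J'|}q_{J'})_+$ over the sets $J'$ in Algorithm 2. Telescope each term along a chain of single deletions. Then $\mathbb E\int(q_J-\tilde q_J)$ is at most $K(k+1)^Kp^{-K}$ times the bound in Proposition 2. This tends to zero because $K=d^{o(1)}$. The claims about $\bot$ follow, and it suffices to prove accuracy under $q_J$.

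Step 2 showed that the error spectrum relative to $S_J$ converges to $\nu_v$. To exclude outlying eigenvalues, use the coordinates in which $S_J=I$, and condition on the eigenvectors of $A$ and on $t-\mathcal L$. The log-eigenvalues of $A^{-1}$ then have density proportional to (7) times $e^\Psi$, where
$$\Psi=-\log\chi(A)+\sum_lf(\rho_l).$$
The formula for $W$ and (13) give, outside $[b_--\eta,b_++\eta]$,
$$|\partial_i\Psi|\le\|D\|_{\rm op}+d\,|v''(\lambda_i)|\,\|M\|_{\rm op}\le\frac d2+d\eta\frac{\beta k}L\le d$$
when $\eta$ is small. Lemma 2 therefore confines all eigenvalues. Replacing $S_J$ by $\Sigma$ moves every log-eigenvalue by $o(1)$, which proves accuracy.

**Unknown mean.** The $(\varepsilon,\delta)$ private estimator of [4] achieves $|\Sigma^{-1/2}(\tilde\mu-\mu)|\le r$ with high probability once the sample size exceeds, up to logarithmic factors,
$$\frac d{r^2}+\frac{d\sqrt{\log(1/\delta)}}{r\varepsilon}+\frac{d\log(1/\delta)}\varepsilon .$$
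Apply it with $r=d^{-1/5}$ to the first $\lceil d^{1.45}\rceil=o(n)$ observations. Run Algorithm 2 on the remaining vectors $x_i=X_i-\tilde\mu$. The two steps use disjoint observations, so privacy is preserved.

Put $e=\mu-\tilde\mu$. Algorithm 2 uses only the matrices $x_ix_i^\top$, so we may replace the law of $x_i$ by $\frac12N(e,\Sigma)+\frac12N(-e,\Sigma)$. This mixture matches $N(0,\Sigma+ee^\top)$ through third moments. A Hermite expansion in the direction of $e$ bounds their $\chi^2$ divergence by $Cr^8$. Since $nr^8\to0$, the two product laws are within $o(1)$ in total variation. Finally, $\Sigma\preceq\Sigma+ee^\top\preceq(1+o(1))\Sigma$, so the centered case applies. ∎

### 3.6 Proof of Theorem 2

We prove a Bayesian statement that also allows a few public observations. These will be needed for Theorem 3.

**Proposition 3.** *Let $v$ be a potential, and draw $\Sigma$ with $\iota$-density proportional to $e^{-F_0}$, where $F_0=d\operatorname{tr}v(\log\Sigma)$. Given $\Sigma$, draw $\mu,y_1,\dots,y_r$ independently from $N(0,\Sigma)$, with $r$ bounded, and then draw $X_{1:n}$ from $N(\mu,\Sigma)$. Suppose $A=A(X,y)$ is $(\varepsilon,O(1/n))$ differentially private in $X$, and $nm/d^{3/2}\to\tau$. Then $\mathbb P(\nu_A\in\mathcal K)\to0$ for every compact $\mathcal K$ on which $\mathcal I>\tau^2+\mathcal I_v$.*

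*Proof.* Put $j_*=\frac1{12}+\frac12(\tau^2+\mathcal I_v)$. By Lemma 1 and compactness, it suffices to show that $\mathbb P(\mathcal J_\phi(\nu_A)\ge j_*+2\eta)\to0$ for each fixed $\phi$ and $\eta>0$. Let $\zeta\in[0,1]$ be a smooth function of $\mathcal J_\phi(\nu_A)$ that vanishes below $j_*+\eta$ and equals one above $j_*+2\eta$. We show that $\mathbb E\zeta\to0$.

Differentiate in $\Sigma$ with respect to the complete metric $\|\Sigma^{-1/2}\,d\Sigma\,\Sigma^{-1/2}\|_F$, whose volume is proportional to $\iota$. A function $F$ of the log-eigenvalues of $A^{-1}\Sigma$ has a gradient with eigenvalues $\partial_iF$, and
$$\operatorname{div}\nabla F=\sum_i\partial_i^2F+\sum_{i<l}\kappa(\lambda_i-\lambda_l)(\partial_iF-\partial_lF).$$
Choose $F$ with $\partial_iF=d\,\phi(\lambda_i)$. Then
$$2\operatorname{div}\nabla F-\|\nabla F\|_F^2=d^3\mathcal J_\phi(\nu_A)+O(d^2).$$
The same formula applies to $F_0$. Since $\mathbb E\operatorname{div}\nabla F_0=\mathbb E\|\nabla F_0\|_F^2$ and the spectrum of $\log\Sigma$ converges,
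$$d^{-3}\big(2\operatorname{div}\nabla F_0-\|\nabla F_0\|_F^2\big)\to\tfrac1{12}+\tfrac12\mathcal I_v\quad\text{in }L^1.$$

Let $V=\nabla F_0-\nabla F$. Then $\|V\|_{\rm op}\le Cd$ and $\|\nabla\zeta\|_{\rm op}\le C/d$. The score of $X_i$ is $s_i=(g_ig_i^\top-I)/2$, where $g_i=\Sigma^{-1/2}(X_i-\mu)$. Integrate $\operatorname{div}(\zeta V)$ by parts, holding $(\mu,y,X,A)$ fixed. The scores of $\mu,y_1,\dots,y_r$ contribute $O(d^2)$, and we obtain
$$\Big(\frac{\tau^2}2+\eta\Big)d^3\,\mathbb E\zeta\le2\sum_{i=1}^n\mathbb E\,\zeta\langle V,s_i\rangle-\mathbb E\,\zeta\|V\|_F^2+o(d^3).\tag{19}$$

We now use privacy to bound each summand. Condition on $\Sigma,\mu,y$ and all observations other than $X_i=x$. Let $x'$ be an independent copy of $x$. Define
$$\varsigma(A)=\|V\|_F/\sqrt2+d^{1.4},\qquad\psi(x,A)=\zeta\,\big(\langle V,s_i\rangle-m\varsigma\big),$$
and let $\bar\psi_\pm(A)=\mathbb E_{x'}\psi_\pm(x',A)$ be the means of the positive and negative parts. Then $\bar\psi_--\bar\psi_+=\zeta m\varsigma$. By (1) and (5), for large $d$,
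$$(e^\varepsilon-1)\bar\psi_+\le\zeta\big(m\|V\|_F/\sqrt2+Cd\big)\le\zeta m\varsigma .$$
Hence $e^\varepsilon\bar\psi_+\le\bar\psi_-$.

Apply the privacy inequality between $x$ and $x'$ to the nonnegative function
$$A\mapsto\psi_+(x,A)\,\psi_-(x',A)/\bar\psi_-(A),$$
taken to be zero when $\zeta=0$. Its supremum has mean at most $Cd^{2.6}$ over $x,x'$. Averaging gives
$$\mathbb E\psi_+(X_i,A)\le\mathbb E\Big[\frac{e^\varepsilon\bar\psi_+(A)}{\bar\psi_-(A)}\,\psi_-(X_i,A)\Big]+\frac{Cd^{2.6}}n\le\mathbb E\psi_-(X_i,A)+o(d^{3/2}).$$
Thus $\mathbb E\zeta\langle V,s_i\rangle\le m\,\mathbb E\zeta\|V\|_F/\sqrt2+o(d^{3/2})$.

Since $\sqrt2\,nm\,z-z^2\le n^2m^2/2$ for all $z$, the right side of (19) is at most $\frac12\tau^2d^3\,\mathbb E\zeta+o(d^3)$. Therefore $\mathbb E\zeta\to0$. ∎

To deduce Theorem 2, note that $\min_{\mathcal K}\mathcal I>\tau^2$ by lower semicontinuity. Apply Lemma 2 to a sufficiently spread-out density. This gives a potential with $\mathcal I_v$ as small as desired, whose prior satisfies $\|\log\Sigma\|_{\rm op}\le b$ with probability $1-o(1)$ for some fixed $b$. Proposition 3 finishes the proof. ∎

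### 3.7 Proof of Theorem 3

**Upper bound.** Choose $\varepsilon'<\varepsilon$ and a compactly supported $\nu$ such that
$$\mathcal I(\nu)<\big(\tau\,m(\varepsilon')/m(\varepsilon)\big)^2,\qquad\tfrac12\int(e^x-1-x)\,d\nu<\ell .$$
Run the mechanism of Theorem 1 with budget $(\varepsilon',\delta/2)$, releasing both $\tilde\mu$ and $A$. If it returns $\bot$, output $\mathbb R^d$.

Otherwise, clip the $n'=(1-o(1))n$ centered vectors $x_i$ to the ellipsoid $x^\top A^{-1}x\le Cd$. Release their mean by the Gaussian mechanism in this norm, using the remaining budget, and add back $\tilde\mu$ to obtain $\hat\mu$. With probability $1-o(1)$, nothing is clipped, and the noise has norm $O(d\sqrt{\log(1/\delta)}/n)=o(\sqrt{d/n})$.

We must account for the dependence between $A$ and the mean. Change coordinates so that $\Sigma=I$, and let $e=\mu-\tilde\mu$. Given $\tilde\mu$ and all the matrices $x_ix_i^\top$, the signs of the $x_i$ are independent of each other and of $A$. The conditional mean of $x_i$ is $\bar x_i=x_i\tanh\langle x_i,e\rangle$. We have $\mathbb E\bar x_i=e$ and $\mathbb E|\bar x_i|^2=o(d)$, so the average of the $\bar x_i$ is $e+o_P(\sqrt{d/n})$.

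The squared $A^{-1}$-norm of the average of $x_i-\bar x_i$ is a quadratic form in independent, bounded, centered variables. With probability $1-o(1)$, its conditional mean is at most $(1+o(1))\operatorname{tr}(A^{-1})/n$ and its conditional variance is $O(d/n^2)$.

Consequently, for any $\eta>0$, a sufficiently accurate application of Theorem 1 makes
$$\mathcal C=\Big\{z:(z-\hat\mu)^\top A^{-1}(z-\hat\mu)\le\frac dn\Big(\int e^x\,d\nu+\eta\Big)\Big\}$$
miss $\mu$ with probability $o(1)$, uniformly in $P$. Its excess is
$$\frac12\log\Big(\int e^x\,d\nu+\eta\Big)-\frac12\int x\,d\nu_A,$$
which is below $\ell$ for small $\eta$, because $\log z\le z-1$. The probability of returning such an ellipsoid tends to $e^{\varepsilon'}/(1+e^{\varepsilon'})>1/2$. For the high-probability claim, use the variant in Theorem 1 with $\varepsilon'<\varepsilon/2$.

**Lower bound.** Choose $\ell'>\ell$, $\varepsilon'>\varepsilon$ and a potential $v$ from Lemma 2 such that
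$$\ell'<\Lambda\Big(\sqrt{\tau'^2+\mathcal I_v}\Big),\qquad\tau'=\tau\,m(\varepsilon')/m(\varepsilon).$$
Use the prior of Proposition 3, and let $b$ be its spectral bound. Suppose that, along a subsequence, the infimum in the theorem is at least $c_1>0$. We will extract from $\mathcal C$ an estimate contradicting Proposition 3.

Given $(\Sigma,X)$, we have $\mu\sim N(\mu_X,\Sigma/(n+1))$, where $\mu_X=\sum_iX_i/(n+1)$. With probability $1-o(1)$, all $|X_i|\le C\sqrt d$. A clipped Gaussian mechanism with budget $(\varepsilon'-\varepsilon,1/n)$ therefore releases a vector $\hat\mu$ such that
$$e:=\sqrt{n+1}\,(\mu_X-\hat\mu)\quad\text{satisfies}\quad|e|=o_P(\sqrt d).$$
Set $\mathcal C'=\sqrt{n+1}\,(\mathcal C-\hat\mu)$. Fix $\eta>0$, and let $E$ be the event that
$$\|\log\Sigma\|_{\rm op}\le b,\qquad|e|\le\eta\sqrt d,\qquad\operatorname{exc}(\mathcal C)\le\ell,\qquad N(e,\Sigma)(\mathcal C')\ge c_1/2 .$$
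Eventually $\mathbb P(E)\ge c_1/3$. Work conditionally on $E$.

Given everything above, draw $y_1,y_2,\dots$ independently from $N(0,\Sigma)$. Let $\mathcal F_r$ be generated by $\mathcal C,\hat\mu,y_{1:r}$, and put $A_r=\mathbb E[\Sigma\mid\mathcal F_r]$. This martingale has squared Frobenius norm at most $Cd$. Thus, for some $r\le C/\eta^2$,
$$\mathbb E\|A_{r+1}-A_r\|_F^2\le\eta^2d .$$
Take $A=A_r$. By Gaussian integration by parts, $A_{r+1}$ is a Stein kernel for the conditional law of $y_{r+1}$ given $\mathcal F_r$.

We use two inequalities relative to the standard Gaussian. A centered law with Stein kernel $\mathsf T$ satisfies $\mathsf W_2^2\le\mathbb E\|\mathsf T-I\|_F^2$ [15, Prop. 3.1]. Relative entropy is at most $\mathsf W_2$ times the square root of the relative Fisher information [20].

Let $Q$ be the conditional law of $e+y_{r+1}$ given $\mathcal F_r$. After whitening by $A$, the first inequality gives $\mathbb E\,\mathsf W_2(Q,N(0,A))\le C\eta\sqrt d$. The relative Fisher information of $Q$ is at most $Cd$ by convexity. Hence, with probability at least $1/2$,
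$$\operatorname{KL}\big(Q\,\|\,N(0,A)\big)\le C\eta d .$$
Since $Q(\mathcal C')\ge c_1/2$, data processing then gives $N(0,A)(\mathcal C')\ge e^{-C\eta d}$. For $0<s<1$, the chi-squared lower tail bound gives
$$N(0,A)(\mathcal C')\le e^{-s^2d/4}+\operatorname{vol}(\mathcal C')\,\frac{e^{-(1-s)d/2}}{\sqrt{\det(2\pi A)}} .$$
Take $s$ to be a large multiple of $\sqrt\eta$. Stirling's formula and $\operatorname{exc}(\mathcal C)\le\ell$ now yield
$$-\frac12\int x\,d\nu_A\le\ell+C\sqrt\eta .$$

Also, $\mathbb E[\int e^x\,d\nu_A\mid\mathcal F_r]=1$. By Markov's inequality, $\int e^x\,d\nu_A\le1+\eta$ with conditional probability at least $\eta/(1+\eta)$.

For small $\eta$, it follows that $\nu_A$ lies in the compact set
$$\Big\{\nu:\tfrac12\int(e^x-1-x)\,d\nu\le\ell'\Big\}$$
with unconditional probability bounded away from zero. On this set, $\mathcal I>\tau'^2+\mathcal I_v$. But $A$ is a function of $y_{1:r}$ and the $(\varepsilon',2/n)$ private pair $(\mathcal C,\hat\mu)$, which contradicts Proposition 3.

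Finally, a valid set with median excess at most $\ell$ satisfies $\mathbb P(\mu\in\mathcal C,\operatorname{exc}(\mathcal C)\le\ell)\ge\frac12-\alpha$. This gives the minimax statement. ∎
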